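# Cover Time Sparsifiers via a Sharp Comparison Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparsification that preserves *cover times*: for every start state and every set of states, the expected time that a random walk needs to visit the whole set. We show that every irreducible Markov chain on $n$ states, with hitting times at most $T-1$, has a reweighting with $O(\varepsilon^{-1}n\log^5T\log^2n)$ transitions that preserves all of these quantities within $1\pm\varepsilon$. For connected unweighted graphs this is $\tilde O(n/\varepsilon)$ edges. For general chains, the factor $1/\varepsilon$ and one factor of $\log T$ are necessary.

Our main contribution is the structural theorem behind this bound: *cover times are monotone in hitting times*. If each hitting time of one finite irreducible chain is at most the corresponding hitting time of another, then the same holds for each cover time. No constant is lost, and the chains need not be reversible. For reversible chains, cover-and-return times are monotone in commute times. The first statement contains both of Matthews' bounds, and the second gives the optimal constant in the comparison theorem of Ding, Lee and Peres.

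## 1 Introduction

How much of the behavior of a random walk survives when most edges of the graph are discarded? Dinitz, Krauthgamer and Wagner [DKW15] proposed to preserve only the effective resistances, which are the commute times up to scaling. They conjectured that $\tilde O(n/\varepsilon)$ edges suffice for accuracy $1\pm\varepsilon$, although spectral sparsifiers need $\Theta(n/\varepsilon^2)$ edges [BSS12]. They proved this for dense regular expanders, and Chu et al. [CGP+18] later settled the conjecture.

The saving seems to come at a price, since such a sparsifier makes promises only about pairs of vertices. Quantities that involve sets can indeed be impossible to preserve. Take $K_{k,k}$ with unit weights, and attach to each right vertex $x$ a new vertex $x'$ by an edge of weight $k^3$. From a left vertex $u$, the expected time to hit $V\setminus\{u,x,x'\}$ is at least $k$. In a subgraph without the edge $ux$, it is $1$. Hence no edge can be dropped if hitting times of sets are to be preserved.

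The time to *cover* a set is an alternating sum of exponentially many of these fragile quantities. Pairwise data are known to control it roughly: up to a logarithmic factor in general [Mat88], and up to a constant for the cover time of a reversible chain [DLP12]. Sparsification calls for a comparison that loses nothing.

**Question 1.1.** If two chains have the same hitting times up to $1\pm\varepsilon$, do they have the same cover times up to $1\pm\varepsilon$?

We answer this affirmatively in Section 2, and use the answer in Sections 3 and 4 to construct sparsifiers.

### 1.1 Results and Techniques

Chains are finite, run in discrete time, and are irreducible unless stated otherwise. Let $\tau_v\ge0$ be the time of the first visit to $v$. The hitting and commute times are $H(u,v)=\mathbb E_u\tau_v$ and $\kappa(u,v)=H(u,v)+H(v,u)$. On a weighted undirected graph $G$ we have $\kappa=\mathrm{vol}(G)R_G$, where $R_G$ is the effective resistance and $\mathrm{vol}(G)$ is the sum of the weighted degrees.

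**Definition 1.2 (Cover Times).** For a state $s$ and a nonempty set $S$, let $\mathrm{Cov}(s,S)=\mathbb E_s\max_{v\in S}\tau_v$. Let $\mathrm{Ret}(s,S)$ be the expected time to visit all of $S$ from $s$ and then return to $s$. The cover time of the chain is $t_{\rm cov}=\max_s\mathrm{Cov}(s,V)$.

Our main result compares two chains whose state spaces both contain $S\cup\{s\}$.

**Theorem 1.3.** *If $H_P(u,v)\le\alpha H_Q(u,v)$ for all $u\in S\cup\{s\}$ and $v\in S$, then*
$$\mathrm{Cov}_P(s,S)\le\alpha\,\mathrm{Cov}_Q(s,S).$$

When one of the chains is the walk on the complete graph on $S\cup\{s\}$, this gives Matthews' upper or lower bound. For reversible chains there is a version that needs only commute times.

**Theorem 1.4.** *If $P,Q$ are reversible and $\kappa_P(u,v)\le\alpha\kappa_Q(u,v)$ for all $u,v\in S\cup\{s\}$, then $\mathrm{Ret}_P(s,S)\le\alpha\,\mathrm{Ret}_Q(s,S)$.*

Reversibility is needed here, as one sees by comparing the complete graph with a directed cycle.

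**Corollary 1.5.**

1. *Connected weighted graphs on the same vertex set have all effective resistances equal up to $1\pm\varepsilon$ if and only if they have all values $\mathrm{Ret}(s,S)/\mathrm{vol}$ equal up to $1\pm\varepsilon$.*
2. *If reversible chains on the same states satisfy $\kappa_P\le\alpha\kappa_Q$, then $t_{\rm cov}(P)\le2\alpha\,t_{\rm cov}(Q)$. The constant $2$ is optimal.*
3. *Adding $k$ edges to a connected unweighted graph with $m$ edges multiplies its cover time by at most $2(1+k/m)$.*

Thus every resistance sparsifier already preserves exponentially many further quantities, with the same accuracy.

Theorems 1.3 and 1.4 resemble the Sudakov–Fernique inequality for Gaussian processes. There is also a counterpart of Slepian's inequality. A *killed chain* is a finite substochastic chain, not necessarily irreducible, whose lifetime is almost surely finite.

**Theorem 1.6.** *Let $P,Q$ be killed chains with $\Pr^P_u[\tau_v<\infty]\ge\Pr^Q_u[\tau_v<\infty]$ for all $u\in S\cup\{s\}$ and $v\in S$. Then, starting from $s$, the chain $P$ is at least as likely as $Q$ to visit all of $S$.*

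We now turn to sparsification.

**Definition 1.7 (Cover Time Sparsifier).** A chain $P'$ is an *$\varepsilon$-cover time sparsifier* of $P$ if it has the same states, uses only transitions of $P$, and satisfies $|\mathrm{Cov}_{P'}(s,S)-\mathrm{Cov}_P(s,S)|\le\varepsilon\,\mathrm{Cov}_P(s,S)$ for all $s$ and $S$.

**Theorem 1.8.** *Let $P$ be a chain on $n\ge2$ states, let $T=1+\max_{u,v}H(u,v)$, and let $0<\varepsilon<1$. Then $P$ has an $\varepsilon$-cover time sparsifier with $O(\varepsilon^{-1}n\log^5T\log^2n)$ transitions and the same stationary distribution. If $P$ is reversible, the sparsifier can be taken reversible.*

A connected unweighted simple graph has $T\le n^3$, so we obtain a reweighted subgraph with the same degrees and $O(\varepsilon^{-1}n\log^7n)$ edges. For general chains, only the logarithmic factors can be improved.

**Theorem 1.9.** *Let $n$ be sufficiently large, $1/n\le\varepsilon\le1/100$, and $T\ge n^5$. There is a chain on $n$ states, with hitting times at most $T-1$, all of whose $\varepsilon$-cover time sparsifiers have $\Omega(\min\{n^2,\varepsilon^{-1}n\log T\})$ transitions.*

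To prove Theorem 1.3, we express the cover time as the value of a zero-sum game. Each player orders $S$, the two orders determine a path, and the payoff is the sum of the hitting times along that path. The value of a game is monotone in its payoffs. One optimal strategy lists the states in the order in which the walk discovers them. The other lists them by how recently a stationary walk has seen them.

Theorem 1.3 reduces Theorem 1.8 to controlling $n^2$ hitting times. We do this by changing the edge weights in small steps, inside a large subspace on which all hitting times are stable to second order.

### 1.2 Related Work

Matthews [Mat88] bounded cover times by revealing the targets in a uniformly random order. Our Lemma 2.3 is his decomposition, stated for an arbitrary order. The new ingredients are drawing that order from a second chain, and the dual identity of Lemma 2.4, which extends the classical random target lemma (see [AF]).

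Kahn, Kim, Lovász and Vu [KKLV00] refined Matthews' method. Ding, Lee and Peres [DLP12] determined reversible cover times up to a constant through the Gaussian free field and majorizing measures. They deduced Corollary 1.5(2) with an unspecified constant. The Gaussian estimate is asymptotically sharp when hitting times are negligible compared to the cover time [Zha18], a condition we do not need. For a single added edge, Corollary 1.5(3) was known with the factor $4$ [BDNP11].

Lau, Wang and Zhou [LWZ25] construct resistance sparsifiers of unweighted graphs with $O(\varepsilon^{-1}n\log^{3.5}n)$ edges, and Corollary 1.5(1) applies to them. Eulerian spectral sparsifiers with $O(n/\varepsilon^2)$ edges were recently obtained in [PSZZ26]. By Theorem 1.9, that notion does not imply ours.

Our construction borrows three devices. Degree-preserving changes inside expanders are used in [CGP+18]. Sparsification by discrepancy walks was developed in [RR20, LWZ25]. Taking small steps until many weights become negligible appears in [JSSTZ25].

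## 2 Comparing Cover Times

We first define the game and analyze one player, which suffices for reversible chains. We then analyze the other player.

**Notation and terminology.** Fix $s$ and $S$. We may assume $s\notin S$ and $S\ne\emptyset$. Sums over $A$ range over the nonempty subsets of $S$. Put $\tau_A=\min_{v\in A}\tau_v$, $t_A(x)=\mathbb E_x\tau_A$ and $h_v=H(\cdot,v)$. Inclusion–exclusion gives
$$\mathrm{Cov}(s,S)=\sum_A(-1)^{|A|+1}t_A(s).\tag{1}$$
Let $\pi$ be the stationary distribution and $L=\mathrm{diag}(\pi)(I-P)$. The kernel of $L$ consists of the constant functions. For a linear order $\sigma$ on $S$, let $\sigma(A)$ be the first element of $A$.

### 2.1 The Two-Orders Game

**Definition 2.1 (Two-Orders Game).** Two players simultaneously choose linear orders $\sigma$ and $\rho$ on $S$. An element is *maximal* if no element comes after it in both orders. Let $z_1,\dots,z_k$ be the maximal elements in increasing $\sigma$-order, and hence in decreasing $\rho$-order. Given a matrix $M$ with zero diagonal, the payoff is
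$$\mathrm{len}_M(\sigma,\rho)=M(s,z_1)+M(z_1,z_2)+\dots+M(z_{k-1},z_k).$$

Note that $z_1$ is the last element of $\rho$, and $z_k$ is the last element of $\sigma$.

**Lemma 2.2.** $\displaystyle \mathrm{len}_M(\sigma,\rho)=\sum_A(-1)^{|A|+1}\big[M(s,\rho(A))-M(\sigma(A),\rho(A))\big].$

*Proof.* The sets with $\rho(A)=b$ consist of $b$ and any subset of the elements after $b$ in $\rho$. So the coefficient of $M(s,b)$ is $1$ if $b=z_1$, and $0$ otherwise.

Now let $a\ne b$ be in $S$. Sets with $\sigma(A)=a$ and $\rho(A)=b$ exist only if $a<_\sigma b$ and $b<_\rho a$. In that case they consist of $a$, $b$ and any subset of
$$D=\{c:\ c>_\sigma a,\ c>_\rho b\}.$$
The coefficient of $M(a,b)$ is then $1$ if $D=\emptyset$, and $0$ otherwise.

If $D=\emptyset$, then $a$ and $b$ are maximal and no maximal element lies between them. If $D\ne\emptyset$, then $D$ contains a maximal element, since it is closed under moving later in both orders. When $a$ and $b$ are maximal, that element lies strictly between them. Hence the coefficient is $1$ exactly for the pairs $(z_i,z_{i+1})$. ∎

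### 2.2 The First Player and Reversible Chains

The *discovery order* lists $S$ in the order of first visits by the chain started at $s$.

**Lemma 2.3.** *If $\sigma$ is the discovery order, then $\mathbb E\,\mathrm{len}_H(\sigma,\rho)=\mathrm{Cov}(s,S)$ for every fixed $\rho$.*

*Proof.* For $b\in A$, the strong Markov property at $\tau_A$ gives $H(s,b)=t_A(s)+\mathbb E\,H(\sigma(A),b)$. Take $b=\rho(A)$, and apply Lemma 2.2 and (1). ∎

*Proof of Theorem 1.4.* Let $\sigma$ and $\rho$ be independent discovery orders of $P$ and $Q$, respectively. Let $Z$ be the closed tour $s,z_1,\dots,z_k,s$. Since $z_k$ is the last state of $S$ discovered by $P$, Lemma 2.3 shows that the expected $H_P$-length of $Z$ is $\mathrm{Ret}_P(s,S)$.

In a reversible chain, the hitting times around a closed tour have the same sum in both directions [CTW93]. Writing $\kappa(Z)$ for the sum of the commute times along $Z$, we get $\mathrm{Ret}_P(s,S)=\frac12\mathbb E\,\kappa_P(Z)$.

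Exchanging $\sigma$ and $\rho$ only reverses $Z$. Therefore $\mathrm{Ret}_Q(s,S)=\frac12\mathbb E\,\kappa_Q(Z)$ for the same random tour, and the theorem follows. ∎

*Proof of Corollary 1.5.* Part 1 follows from $\kappa=\mathrm{vol}\cdot R$, with the converse given by singletons. Part 2 follows from $t_{\rm cov}\le\max_s\mathrm{Ret}(s,V)\le2t_{\rm cov}$. For optimality, compare two-state chains with hitting times $(2N-1,1)$ and $(N,N)$. Part 3 follows from part 2, because adding edges does not increase resistances. ∎

### 2.3 Completing the Proof of Theorem 1.3

Run the stationary chain at times $\dots,-2,-1,0$. The *recency order* lists $S$ by the time of the latest visit, most recent first.

**Lemma 2.4.** *If $\rho$ is the recency order, then $\mathbb E\,\mathrm{len}_H(\sigma,\rho)=\mathrm{Cov}(s,S)$ for every fixed $\sigma$.*

*Proof.* Let $r_A$ be the distribution of $\rho(A)$. Summing over the time of the latest visit to $A$ gives, for $b\in A$,
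$$r_A(b)=\sum_{j\ge0}\pi(b)\Pr\nolimits_b[X_1,\dots,X_j\notin A]=\pi(b)\Big(1+\sum_xP(b,x)t_A(x)\Big).$$
The function $t_A$ vanishes on $A$ and satisfies $(I-P)t_A=1$ elsewhere. Hence $Lt_A=\pi-r_A$ at every state. In particular, $Lh_b=\pi-\mathbf 1_b$.

It follows that $\sum_br_A(b)h_b-t_A$ lies in the kernel of $L$, so it is constant. Comparing its values at $s$ and at any $a\in A$, we obtain
$$\mathbb E\big[H(s,\rho(A))-H(a,\rho(A))\big]=t_A(s).$$
Take $a=\sigma(A)$, and apply Lemma 2.2 and (1). ∎

Lemmas 2.3 and 2.4 show that the game has value $\mathrm{Cov}(s,S)$.

*Proof of Theorem 1.3.* Let $\sigma$ be the discovery order of $P$, and let $\rho$ be an independent recency order of $Q$. Then
$$\mathrm{Cov}_P(s,S)=\mathbb E\,\mathrm{len}_{H_P}(\sigma,\rho)\le\alpha\,\mathbb E\,\mathrm{len}_{H_Q}(\sigma,\rho)=\alpha\,\mathrm{Cov}_Q(s,S).\qquad∎$$

### 2.4 Proof of Theorem 1.6

Write $p(u,v)$ and $q(u,v)$ for the hitting probabilities of $P$ and $Q$, and put $D=p-q$. Run $P$ from $s$, and let $K_A(a)$ be the probability that it hits $A$ and does so first at $a$. Then $p(s,b)=\sum_{a\in A}K_A(a)p(a,b)$ for $b\in A$.

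Independently, run $Q$ from $b$. Let $R_b$ be the set of states it visits after its last visit to $b$, and put $e_A(b)=\Pr[R_b\cap A=\emptyset]$. Decomposing by the last state visited in $A$,
$$\Pr\nolimits^Q_x[\tau_A<\infty]=\sum_{b\in A}q(x,b)e_A(b).$$
This equals $1$ when $x\in A$. Combining these identities,
$$\Pr\nolimits_s^P[\tau_A<\infty]-\Pr\nolimits_s^Q[\tau_A<\infty]=\sum_{b\in A}D(s,b)e_A(b)-\sum_{a,b\in A}K_A(a)D(a,b)e_A(b).$$

Multiply by $(-1)^{|A|+1}$ and sum over $A$. The left side becomes the difference between the two probabilities of visiting all of $S$. On the right, $D(b,b)=0$, and the alternating sums collapse as in Lemma 2.2. The coefficient of $D(s,b)$ is $\Pr[S\setminus\{b\}\subseteq R_b]$. For $a\neq b$, the coefficient of $D(a,b)$ is
$$\Pr\big[\tau_a<\tau_b,\ a\notin R_b,\ \text{and no }c\in S\setminus\{a,b\}\text{ has both }\tau_c>\tau_a\text{ and }c\notin R_b\big],$$
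where the times refer to the run of $P$. All coefficients are nonnegative, and so are the entries of $D$ that they multiply. ∎

## 3 Safe Directions

In this section we find many ways to change a chain that barely affect its hitting times.

We describe a chain by its weights $w(u,x)=\pi(u)P(u,x)$, so that $L=\mathrm{diag}(\pi)-w$. An *arc* is a pair $e=(u,x)$ with $u\ne x$ and $w_e>0$; its tail is $u$ and its head is $x$. Fix $T\ge\max\{3,1+\max H\}$ and put $\ell=\ln T$. Since $1/\pi(v)$ is a mean return time, $n\le\max_v1/\pi(v)\le T$. The symbol $\lesssim$ hides absolute constants.

Let $G_A(x,y)$ be the expected number of visits to $y$ before $\tau_A$, starting from $x$, divided by $\pi(y)$. We use the standard identity [AF, Chapter 2]
$$G_v(x,y)=H(x,v)+H(v,y)-H(x,y).\tag{2}$$

We view a set of arcs as a simple bipartite graph, with tails on one side and heads on the other. A state may appear once on each side.

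**Definition 3.1 (Piece).** Let $0<\lambda\le1$. A set $B$ of arcs is a *$(d,\lambda)$-piece* if its weights lie in some interval $[\omega_B,2\omega_B]$, its degrees are at least $d$, and its normalized Laplacian has second eigenvalue at least $\lambda$.

Every function $f$ on the vertices of a piece with $\sum_y\deg(y)f(y)=0$ satisfies
$$\sum_yf(y)^2\le\frac1{\lambda d}\sum_{(u,x)\in B}(f(u)-f(x))^2.\tag{3}$$

**Theorem 3.2.** *Consider a family of arc-disjoint $(d,\lambda)$-pieces with $\eta:=\ell^2/(\lambda d)\le1/100$. Each piece $B$ has a subspace $U_B\subseteq\mathbb R^B$ of codimension at most $|B|/5$, whose vectors sum to zero at every vertex of $B$, such that the following holds.*

*Let $z$ be a standard Gaussian vector in any subspace of $\bigoplus_BU_B$. Put $\Delta_e=\omega_Bz_e$ for $e\in B$, and $\Delta_e=0$ outside the pieces. Then for all $s\ne v$, the function $f(t)=\ln H_{w+t\Delta}(s,v)$ satisfies*
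$$\mathbb E f'(0)^2\lesssim\eta^2,\qquad|\mathbb Ef''(0)|\lesssim\eta\ell.$$

The zero sums ensure that $w+t\Delta$ still has stationary distribution $\pi$. The subspaces come from the following lemma, proved in Appendix A.1.

**Lemma 3.3.** *Let $N$ be a set of at least $100\ell$ states. There is a subspace $Z_N\subseteq\mathbb R^N$ of dimension at most $|N|/10+1$, containing the constants, such that for every state $v$,*
$$\mathrm{dist}_2(h_v|_N,Z_N)\lesssim\frac{\ell}{|N|}\sum_{x\in N}h_v(x).$$

Let $U_B$ consist of the vectors that sum to zero at each head and are orthogonal to $Z_{N(u)}$ on the arcs of each tail $u$. Here $N(u)$ is the neighborhood of $u$ in $B$. The codimension is at most $|B|/10+2|B|/d\le|B|/5$.

Let $\|a\|_B$ be the length of the projection of $a\in\mathbb R^B$ onto $U_B$. Then $\mathbb E\langle z,a\rangle^2\le\|a\|_B^2\le\|a\|_2^2$. This seminorm vanishes on functions of the tail alone and on functions of the head alone. By Lemma 3.3, for any coefficients $b(u)$,
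$$\big\|\big(b(u)h_v(x)\big)_{(u,x)\in B}\big\|_B^2\lesssim\ell^2\sum_ub(u)^2\,\bar h(u)^2,\tag{4}$$
where $\bar h(u)$ is the average of $h_v$ over $N(u)$.

### 3.1 An Energy Bound

Fix $s\ne v$, and abbreviate $h=h_v$, $g=G_v(s,\cdot)$ and $H=H(s,v)$. Both functions vanish at $v$. Away from $v$ they satisfy $Lh=\pi$ and $L^{\mathsf T}g=\mathbf 1_s$. Also $\sum_u\pi(u)g(u)=H$. Differentiating in $t$ at $0$ gives $Lh'=\Delta h$ and $Lh''=2\Delta h'$ away from $v$. Hence
$$h'(s)=g^{\mathsf T}\Delta h,\qquad h''(s)=2g^{\mathsf T}\Delta h'.\tag{5}$$

For a state $y$ and a pair $e=(u,x)$, define
$$F(y)=\sqrt{g(y)h(y)},\qquad F_e=\sqrt{g(u)h(x)},\qquad c_e=(F_e-F(u))^2+(F_e-F(x))^2.$$

**Lemma 3.4.** $\sum_ew_ec_e\lesssim\ell H$.

*Proof.* Let $\psi(y)=y\ln y$. For $a>0$ and $b\ge0$,
$$(\sqrt b-\sqrt a)^2\le\psi(b)-\psi(a)-\psi'(a)(b-a).$$
So for $u\ne v$,
$$\sum_xw(u,x)\big(\sqrt{h(x)}-\sqrt{h(u)}\big)^2\le-(L\psi(h))(u)+(1+\ln h(u))\pi(u).$$
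Multiplying by $g(u)$ and summing gives $\sum_ew_e(F_e-F(u))^2\le-\psi(H)+(1+\ell)H$. Here $\psi(H)\ge0$, as $H\ge1$.

Similarly, for $x\ne v$,
$$\sum_uw(u,x)\big(\sqrt{g(u)}-\sqrt{g(x)}\big)^2\le-(L^{\mathsf T}\psi(g))(x)+(1+\ln g(s))\mathbf 1_s(x).$$
(If $g(x)=0$, then $g$ vanishes on all in-neighbors of $x$, and both sides are zero.) Multiply by $h(x)$ and sum. The first term on the right contributes $-\sum_u\pi(u)\psi(g(u))\le-\psi(H)\le0$, by Jensen's inequality. The second contributes $O(\ell H)$, since $g(s)=\kappa(s,v)\le2T$. ∎

### 3.2 The First Derivative

**Lemma 3.5.** *Let $B$ be one of the pieces, $\Gamma=\sum_{e\in B}c_e$ and $\delta=\Gamma/(\lambda d)$. Then $\|(F_e^2)_e\|_B\lesssim\ell\delta$.*

*Proof.* Let $\Gamma_y$ be the sum of $c_e$ over the arcs at a vertex $y$, and let $\bar F$ be the degree-weighted mean of $F$ on $B$. We have $\Gamma/d\le\delta$. Since $(F(u)-F(x))^2\le2c_e$, inequality (3) gives
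$$\sum_y(F(y)-\bar F)^2\le2\delta.\tag{6}$$
Let $C_0$ be a large constant.

**Case 1: $d\bar F^2\le C_0\delta$.** Here $\bar F^2\Gamma\lesssim\delta^2$. Call a tail $u$ *tame* if $F(u)\le2\bar F$ and $\Gamma_u\le\bar F^2$. On its arcs, $|F_e^2-F(u)^2|\le5\bar F\sqrt{c_e}$. So the part of the vector on tame tails has squared seminorm at most $25\bar F^2\Gamma\lesssim\delta^2$.

Any other tail has $\bar F^4\le(F(u)-\bar F)^4+\bar F^2\Gamma_u$. Since $g(u)\bar h(u)\le2F(u)^2+2\Gamma_u/d$, it satisfies
$$(g(u)\bar h(u))^2\lesssim(F(u)-\bar F)^4+\bar F^2\Gamma_u+(\Gamma_u/d)^2.$$
These terms sum to $O(\delta^2)$, and (4) finishes the case.

**Case 2: $d\bar F^2>C_0\delta$.** Put $r=\sqrt\delta/\bar F$, so that $r^2<d/C_0$. We show that $g$ and $h$ are each close to a constant.

For $q>0$, let $\chi=(\sqrt h-q)/(\sqrt h+q)$. By continuity, we can choose $q$ so that $F\chi$ has degree-weighted mean zero. Along an arc, $F(u)|\chi(u)-\chi(x)|\le2|F_e-F(u)|$, so $F\chi$ changes by at most $4\sqrt{c_e}$. By (3), $\sum_yF(y)^2\chi(y)^2\lesssim\delta$. Together with (6) and $|\chi|\le1$, this gives
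$$\sum_y\xi(y)^2\lesssim r^2,\qquad\text{where }\xi=|F/\bar F-1|+|\chi|.$$
Call a vertex *good* if $\xi\le1/2$, and *bad* otherwise. There are $O(r^2)$ bad vertices. For large $C_0$ this is at most $d/2$, so every vertex has at least $d/2$ good neighbors.

Write $\sqrt g=(\bar F/q)(1+\alpha)$ and $\sqrt h=q(1+\beta)$. At a good vertex, $|\alpha|+|\beta|\lesssim\xi$, and both $1+\alpha$ and $1+\beta$ are at least $1/6$. If $x$ is a bad head and $u$ is a good neighbor, then $c_e\ge\bar F^2(\beta(x)-\beta(u))^2/36$. Averaging over such $u$ gives
$$\beta(x)^2\lesssim1+\Gamma_x/(d\bar F^2).$$
The same argument bounds $\alpha$ at bad tails. Therefore
$$\sum_{\text{tails }u}\alpha(u)^2+\sum_{\text{heads }x}\beta(x)^2\lesssim r^2.$$

Put $\hat\alpha=2\alpha+\alpha^2$ on tails and $\hat\beta=2\beta+\beta^2$ on heads. Both have Euclidean norm $O(r+r^2)$, and $F_e^2=\bar F^2(1+\hat\alpha(u))(1+\hat\beta(x))$.

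If $r\le1$, discard the terms that depend on only one endpoint. The rest has norm at most $\bar F^2\|\hat\alpha\|_2\|\hat\beta\|_2\lesssim\bar F^2r^2=\delta$.

If $r>1$, discard only the term $\bar F^2(1+\hat\beta(x))$, which leaves $(\bar F/q)^2\hat\alpha(u)h(x)$. We have $\bar h(u)\lesssim q^2(1+r^2/d)\lesssim q^2$. So (4) bounds the seminorm by $O(\ell\bar F^2\|\hat\alpha\|_2)=O(\ell\delta)$. ∎

Lemmas 3.4 and 3.5 yield
$$\sum_B\omega_B\|(F_e^2)_e\|_B\lesssim\eta H.\tag{7}$$
By (5), this proves the first estimate of Theorem 3.2.

### 3.3 The Second Derivative

Let $\varphi=h'/h$, with $\varphi(v)=0$. The first estimate holds for every start state, so $\mathbb E\varphi(y)^2\lesssim\eta^2$ for all $y$. With $e=(u,x)$, define
$$Q_{\rm tail}=\sum_e\Delta_eF_e^2\varphi(u),\qquad Q_{\rm head}=\sum_e\Delta_eF_e^2\varphi(x),\qquad\mathcal E=\mathbb E\sum_ew_eF_e^2(\varphi(u)-\varphi(x))^2.$$
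By (5), $f''(0)=2Q_{\rm head}/H-\varphi(s)^2$. It therefore suffices to show $\mathbb E|Q_{\rm head}|\lesssim\eta\ell H$.

Multiplying $L(h\varphi)=\Delta h$ by $g\varphi$ and summing gives
$$Q_{\rm tail}=\sum_y\pi(y)F(y)^2\varphi(y)^2-\sum_{u,x}g(u)w(u,x)h(x)\varphi(u)\varphi(x).$$
The row and column sums of the matrix $g(u)w(u,x)h(x)$ at $y$ are at most $\pi(y)F(y)^2$. Hence
$$\mathcal E\le2\,\mathbb EQ_{\rm tail}.\tag{8}$$

We bound $Q_{\rm tail}$ and $Q_{\rm head}$ together. Let $y_e$ denote always the tail, or always the head, of $e$. On a piece $B$, let $\bar\varphi$ be the average of $\varphi$ with weights $\deg(y)F(y)$, or $0$ if all these weights vanish. Then $\mathbb E\bar\varphi^2\lesssim\eta^2$, and $\zeta=F\cdot(\varphi-\bar\varphi)$ has degree-weighted mean zero. Since $z$ sums to zero at each vertex,
$$\sum_{e\in B}z_eF_e^2\varphi(y_e)=\bar\varphi\sum_{e\in B}z_eF_e^2+\sum_{e\in B}z_e(F_e-F(y_e))^2(\varphi(y_e)-\bar\varphi)+2\sum_y\zeta(y)Y_y,\tag{9}$$
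where $Y_y=\sum_{e\in B:\,y_e=y}z_e(F_e-F(y))$.

By Cauchy–Schwarz, the first two terms have expected absolute values $O(\eta\|(F_e^2)_e\|_B)$ and $O(\eta\Gamma)$. For the third, we have $\mathbb E\sum_yY_y^2\le\Gamma$ and
$$\zeta(x)-\zeta(u)=F_e(\varphi(x)-\varphi(u))+(F(x)-F_e)(\varphi(x)-\bar\varphi)-(F(u)-F_e)(\varphi(u)-\bar\varphi).$$
Using (3) and $1/(\lambda d)\le\eta$, we get
$$\mathbb E\sum_y\zeta(y)^2\lesssim\eta\Big(\mathbb E\sum_{e\in B}F_e^2(\varphi(u)-\varphi(x))^2+\eta^2\Gamma\Big).$$

Now multiply (9) by $\omega_B$ and sum over the pieces. By (7), Lemma 3.4 and Cauchy–Schwarz,
$$\mathbb E|Q_{\rm tail}|+\mathbb E|Q_{\rm head}|\lesssim\eta\ell H+\sqrt{\eta\ell H\cdot\mathcal E}.$$
Together with (8), this implies $\mathcal E\lesssim\eta\ell H$, and then $\mathbb E|Q_{\rm head}|\lesssim\eta\ell H$. This proves Theorem 3.2. ∎

## 4 Cover Time Sparsification

We now prove Theorem 1.8. We need two standard facts, which are verified in Appendix A.2.

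**Proposition 4.1.** *Any $m$ arcs whose weights lie in $J$ dyadic intervals contain arc-disjoint $(d,\lambda)$-pieces with at least $m/2$ arcs in total, where $d=m/(8nJ)$ and $\lambda=\Omega(1/\log^2n)$.*

**Proposition 4.2.** *Suppose $\Delta$ has zero row and column sums and $|\Delta|\le w$ entrywise. For $s\ne v$, $|t|\le1/2$ and $j=1,2,3$, the $j$th derivative of $\ln H_{w+t\Delta}(s,v)$ is $O(n^j)$.*

*Proof of Theorem 1.8.* By Theorem 1.3, applied in both directions, it suffices to preserve every hitting time within $1\pm\varepsilon$. We may assume that $n$ is large and $\varepsilon\ge1/n$, since otherwise $P$ itself is sparse enough. For a large constant $C$, put
$$\ell=\ln(2T),\qquad w_0=\frac{\varepsilon}{8T^3},\qquad\theta=n^{-10},\qquad M=C\varepsilon^{-1}n\ell^5\log^2n.$$
Call an arc *live* if its weight is at least $w_0$. We change the live arcs in small steps for as long as their number $m$ exceeds $M$.

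Let $D_{sv}$ be the logarithm of the ratio between the current and original values of $H(s,v)$. We maintain $|D_{sv}|\le\varepsilon/4$ by induction. In particular, Section 3 always applies with $2T$ in place of $T$.

**Step 1: Choosing a subspace.** The live weights lie in $O(\ell)$ dyadic intervals. Proposition 4.1 gives pieces to which Theorem 3.2 applies, with
$$1/n\le\eta\lesssim n\ell^3\log^2n/m\le\varepsilon/(C\ell^2).$$
Let $U$ be the subspace of $\bigoplus_BU_B$ on which $\sum_e\Delta_e/w_e=0$.

For a reversible chain we modify this slightly. Choose a bipartition of the states that cuts at least half of the live edges. Decompose the live arcs that cross it in one direction, add the reversal of each piece, and require $z$ to be symmetric. In both cases $\dim U\ge m/20$.

A step replaces $w$ by $w+\theta\Delta$, where $z$ is a vector of an orthonormal basis of $U$ or its negative.

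**Step 2: Progress.** We have $\ln(1+y)\le y-y^2/4$ for $|y|\le1/2$, and $\omega_B/w_e\ge1/2$. So each step decreases $\sum_e\ln w_e$ by at least $\theta^2/16$. Only live arcs change, so their weights stay in $[w_0/2,1]$ and $m$ never increases. A *phase*, which lasts until $m$ is halved or the process stops, therefore takes $O(m\ell/\theta^2)$ steps.

**Step 3: The error.** Suppose the step is chosen uniformly from the $2\dim U$ options. Then $z$ has mean zero, and its covariance is that of a standard Gaussian in $U$ divided by $\dim U$. By Theorem 3.2, Proposition 4.2 and Taylor's theorem, the increment $\xi$ of any $D_{sv}$ satisfies
$$|\mathbb E\xi|\lesssim\theta^2\eta\ell/m,\qquad\mathbb E\xi^2\lesssim\theta^2\eta^2/m,\qquad|\xi|\lesssim n\theta.$$
The remainders $O(n^3\theta^3)$ and $O(n^4\theta^4)$ are absorbed because $\eta\ge1/n$ and $m\le n^2$.

Let $\gamma=16\varepsilon^{-1}\ln n$ and $\Psi=\sum_{s\ne v}\cosh(\gamma D_{sv})$. Since $\gamma|\xi|\le1$ and $\gamma\eta\le1$,
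$$\mathbb Ee^{\pm\gamma\xi}\le1+\gamma|\mathbb E\xi|+\gamma^2\mathbb E\xi^2\le1+O(\gamma\theta^2\eta\ell/m).$$
Some option multiplies $\Psi$ by at most this factor, and we take it.

A phase then multiplies $\Psi$ by at most $\exp(O(\gamma n\ell^5\log^2n/m))$. The exponents are dominated by a geometric series with sum $O(\gamma\varepsilon/C)$, which is at most $\ln n$ for large $C$. Hence $\Psi\le n^3$ at all times. This gives $|D_{sv}|\le(4\ln n)/\gamma=\varepsilon/4$, as required.

**Step 4: Removing the light arcs.** At most $M$ live arcs remain. Consider the nonnegative weightings of the other arcs that keep their total weight into and out of every state. A vertex of this polytope has at most $2n$ nonzero entries. In the reversible case we use undirected edges and $n$ constraints. Let $P'$ be the resulting chain. Including loops, it has at most $M+3n$ transitions, and $\pi$ is still stationary.

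Let $h$ be the vector of hitting times to $v$ before this last change. The change moves probability at most $nw_0/\pi(u)\le T^2w_0$ in row $u$, and $0\le h\le2T$. So $|(I-P')h-1|\le\varepsilon/4$ away from $v$. By optional stopping, $H_{P'}(\cdot,v)$ is finite and lies between $h/(1+\varepsilon/4)$ and $h/(1-\varepsilon/4)$. Thus $P'$ is irreducible, and its hitting times are within $1\pm\varepsilon$ of those of $P$. ∎

## References

- [AF] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.
- [BDNP11] M. Barlow, J. Ding, A. Nachmias and Y. Peres. The evolution of the cover time. *Combin. Probab. Comput.*, 2011.
- [BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [Cha82] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
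- [CGP+18] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.
- [CTW93] D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.*, 1993.
- [DKW15] M. Dinitz, R. Krauthgamer and T. Wagner. Towards resistance sparsifiers. arXiv:1506.07568.
- [DLP12] J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. of Math.*, 2012.
- [JSSTZ25] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172.
- [KKLV00] J. Kahn, J. H. Kim, L. Lovász and V. H. Vu. The cover time, the blanket time, and the Matthews bound. *FOCS*, 2000.
- [LWZ25] L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
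- [Mat88] P. Matthews. Covering problems for Markov chains. *Ann. Probab.*, 1988.
- [PSZZ26] R. Peng, S. Sachdeva, P. Zhang and Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.
- [RR20] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- [Zha18] A. Zhai. Exponential concentration of cover times. *Electron. J. Probab.*, 2018.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 3.3

Let $k=\lfloor|N|/10\rfloor$, so that $k\ge9\ell$. Put $m_v=\sum_{x\in N}h_v(x)\in[1,T^2]$ and $a_v=h_v|_N/m_v$.

**Claim.** *For any set $Y$ of $k$ states, every $(k+1)\times(k+1)$ minor of the matrix with columns $\mathbf 1$ and $(a_v)_{v\in Y}$ is at most $(O(\ell/k))^k$ in absolute value.*

The lemma follows from the claim by a greedy choice. Start with $\mathbf 1$, and $k$ times add a new vector $a_v$ farthest from the current span. These distances are nonincreasing, and their product is at most the volume spanned by all $k+1$ vectors. By Cauchy–Binet, that volume is at most $2^{|N|/2}(O(\ell/k))^k$. So the last distance is $O(\ell/|N|)$, and it bounds the distance of every $a_v$ from the final span.

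*Proof of the claim.* Let $X\subseteq N$ be the set of $k+1$ rows. Let $K(x,u)$ be the probability that the chain started at $x$ first visits $Y$ at $u$, and put $\mu_u=\sum_{x\in X}K(x,u)$. By the strong Markov property, $m_v\ge\sum_{u\in Y}\mu_uH(u,v)$ for $v\in Y$.

Label $Y$ as $1,\dots,k$ so that $\mu_im_i$ is nonincreasing. Then $\mu_i/m_j\ge\mu_j/m_i$ for $i<j$. With $b_j=\sum_{i\le j}1/m_i$ and $\kappa_j=\min_{i<j}\kappa(i,j)$, we obtain
$$k\ge\sum_{i,j}\frac{\mu_iH(i,j)}{m_j}\ge\sum_{i<j}\frac{\mu_j}{m_i}\kappa(i,j)\ge\sum_{j\ge2}\mu_jb_{j-1}\kappa_j.$$
By the AM–GM inequality, $\prod_{j\ge2}\mu_jb_{j-1}\kappa_j\le e$.

By (2) and the strong Markov property, for $j\ge2$,
$$h_j=h_1+H(1,j)\mathbf 1-\sum_{i\ge2}K(\cdot,i)G_1(i,j).$$
Since also $\mathbf 1=\sum_iK(\cdot,i)$, column operations give, on the rows $X$,
$$\big|\det[\mathbf 1,h_1,\dots,h_k]\big|=\big|\det[h_1,K(\cdot,1),\dots,K(\cdot,k)]\big|\cdot\big|\det(G_1(i,j))_{i,j\ge2}\big|.$$
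The first factor is at most $m_1\prod_j\mu_j$, by bounding it with the $\ell_1$ norms of its columns. For the second, Gaussian elimination follows the identity
$$G_{A\cup\{j\}}(x,y)=G_A(x,y)-G_A(x,j)G_A(j,y)/G_A(j,j).$$
The pivots are therefore $G_{\{1,\dots,j-1\}}(j,j)\le\min_{i<j}G_i(j,j)=\kappa_j$.

Dividing by $\prod_jm_j$, the minor is at most
$$\mu_1\prod_{j\ge2}\frac{\mu_j\kappa_j}{m_j}\le e(k+1)\prod_{j\ge2}\frac1{m_jb_{j-1}}.$$
Put $y_j=\ln(b_j/b_{j-1})$. The $j$th factor of the last product is $e^{y_j}-1\le y_je^{y_j}$, and $\sum_jy_j\le\ln(kT^2)\le3\ell$. By AM–GM again, the minor is at most $e(k+1)e^{3\ell}(3\ell/(k-1))^{k-1}$. This is $(O(\ell/k))^k$, because $k\ge9\ell$. ∎

### A.2 Further Omitted Proofs

*Proof of Proposition 4.1.* Treat each weight class as a separate bipartite graph, and put $\phi=1/(8\log_2(2n^2))$. As long as possible, delete a vertex of degree less than $d$, or delete a cut of conductance less than $\phi$ in a component.

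Vertex deletions lose at most $2nJd=m/4$ arcs. We pay for a cut by charging $\phi$ to each arc endpoint on the side of smaller volume. An endpoint is charged at most $\log_2(2n^2)$ times, so cuts lose at most $m/4$ arcs. By Cheeger's inequality, the remaining components are pieces with $\lambda=\phi^2/2$. ∎

*Proof of Proposition 4.2.* Apply Cramer's rule to the system $Lh_v=\pi$ on $V\setminus\{v\}$, with $\pi$ fixed. By the all-minors matrix tree theorem [Cha82], the determinant and cofactors of this system are polynomials in the arc weights, of degree less than $n$ and with nonnegative coefficients. So $H(s,v)$ is a ratio of two such polynomials. For $|t|\le1/2$, the $j$th derivative in $t$ of each monomial is at most $(2n)^j$ times the monomial in absolute value. The bounds on the logarithmic derivatives follow. ∎

*Proof of Theorem 1.9.* Let $k=\lfloor\min\{n/3,(\ln T)/(50\varepsilon)\}\rfloor$ and $W=n^2T^{1/5}$. The chain consists of a deterministic path $v_1\to\dots\to v_k\to z$ and $n-k-1$ *sources*. From $z$, it moves to a uniformly random source with probability $1/W$, and otherwise stays put. Put $q_j=e^{-10\varepsilon j}$ for $0\le j<k$, and $q_k=0$. Each source moves to $v_j$ with probability $q_{j-1}-q_j$.

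A round from one arrival at $z$ to the next takes at most $W+n$ steps in expectation. It visits any given state with probability at least $1/n$. Hence all hitting times are at most $n+n(W+n)\le T-1$.

Let $H'$ denote the hitting times in a sparsifier, and fix a source $u$. Let $q'_j$ be the probability that $u$ jumps beyond $v_j$ in the sparsifier. Then
$$q'_jH'(z,v_j)\le H'(u,v_j)\le q'_jH'(z,v_j)+n,$$
and the same holds without primes. For $1\le j<k$, we have $q_jH(z,v_j)\ge q_jW\ge n^2\ge n/\varepsilon$. Hitting times are cover times of singletons, so
$$e^{-4\varepsilon}\le\frac{1-2\varepsilon}{1+\varepsilon}\le\frac{q'_j}{q_j}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\le e^{4\varepsilon}.$$
It follows that $q'_{j-1}>q'_j$ for $2\le j<k$, so the transition from $u$ to $v_j$ is present. The sparsifier therefore has at least $(n-k-1)(k-2)$ transitions. ∎
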